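\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mypar}[1]{{\bf #1.}}
\theoremstyle{definition}
\newtheorem{myDef}{Definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myThm}{Theorem}
\newtheorem{myCorollary}{Corollary}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\Ep{\mathbb{E}}
\def\Pp{\mathbb{P}}
\def\one{\mathbf{1}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\Mt{\widetilde{M}}

\begin{document}
\title{Detecting Localized Attributes with Many Categories: Statistical and Low-Degree Thresholds on Every Graph, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do the authors in some part of a co-authorship network choose their keywords differently from everyone else? Do the viral strains in some part of a contact network differ from those elsewhere? In such questions each of $N$ nodes carries one of $K$ labels, and $K$ is large. We study the task of deciding whether the labels follow one unknown distribution everywhere, or follow a second distribution, at total variation distance at least $\delta$, on an unknown set of at least $k$ nodes with cut cost at most $\rho$. We assume $K\le N$ and $\delta\le1/2$. For every weighted graph and every $D\le K$ we define a combinatorial index $\Lambda_D$ and prove that there is a threshold at $\delta^2\approx\sqrt K/\Lambda_D$. Above it, a test that runs in time $N^{O(D)}$ succeeds. Below it, polynomials of degree $D$ fail, and when $D=K$ all tests fail. The two sides match up to a factor $O(\log^{5/4}N)$ in $\delta$, a factor $O(\log N)$ in $\rho$, and a constant factor in $k$. We evaluate the index on tori, where the minimax threshold and the threshold of the polynomial-time test can differ by a power of $K$. Assuming the planted clique conjecture, we show that for a range of parameters this gap cannot be closed, even on a cycle.
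\end{abstract}

\section{Introduction}
\label{sec:intro}
An attribute on a graph is \emph{localized} when it behaves differently on a node set that is cheap to separate from the other nodes. Chen, Yang, Zong, Singh and Kova\v{c}evi\'c~\cite{Chen} posed the problem of detecting localized \emph{categorical} attributes. They represent such an attribute by several binary attributes, test one of these at a time, and give sufficient conditions under which a wavelet statistic and a scan statistic succeed.

This leaves open the categorical problem itself. Keywords, employers and strains take thousands of values. Most values are rare, and a localized attribute may shift each of their frequencies only slightly. A good test must then pool evidence across categories without knowing which ones move up, and across nodes without knowing which ones are affected. How strong must the attribute be on a given graph, and how much computation does it take to detect it?

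We answer both questions through one family of graph indices $\Lambda_1\le\Lambda_2\le\cdots$, defined in Section~\ref{sec:mosaics}. They measure how well a set of size $k$ and cut cost $\rho$ can be hidden by partitioning the graph into blocks and activating the blocks independently. For an attribute with $K\le N$ categories whose distribution moves by $\delta\le 1/2$, the picture is
\begin{equation}
\label{eq:informal}
\underbrace{\delta^2\approx\frac{\sqrt K}{\Lambda_K}}_{\text{all tests}},\qquad
\underbrace{\delta^2\approx\frac{\sqrt K}{\Lambda_D}}_{\text{time }N^{O(D)},\ \text{degree }D},\qquad
\underbrace{\delta^2\approx\frac{\sqrt K}{\Lambda_1}}_{\text{polynomial time, low degree}} .
\end{equation}
Here $\approx$ allows logarithmic factors in $\delta$ and $\rho$ and a constant factor in $k$. In the last two formulas, the upper bound is an algorithm with the stated running time, and the lower bound holds for polynomials of the stated degree.

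Since $\Lambda_K\le\sqrt K\Lambda_1$, the three thresholds agree up to constants when $K$ is bounded. For a large alphabet they separate. The gap between them is therefore a feature of categorical attributes that the binary model cannot show.

The main step is a structural theorem that does not involve the labels. A polynomial-time algorithm either finds a way to hide a set using independent blocks, or finds one matrix and a list of partitions that together expose \emph{every} candidate set. Up to the factors above, no strategy for hiding a set does better than independent blocks.

\mypar{Contributions} For $2\le K\le N$ and $\delta\le1/2$, the paper gives:
\begin{itemize}
\item a lower bound on every weighted graph, for polynomials of each degree $D\le K$ and for all tests (Theorem~\ref{thm:lower});
\item the structural theorem just described (Theorem~\ref{thm:structure});
\item a test that runs in time $N^{O(D)}$, knows neither label distribution, and meets the lower bound up to the factors stated above (Theorem~\ref{thm:upper} and Corollary~\ref{cor:match}); and
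\item explicit rates on tori, and a reduction from planted clique which shows that the polynomial-time test is nearly optimal among all polynomial-time tests on cycles, for a range of parameters (Theorems~\ref{thm:torus} and~\ref{thm:clique}).
\end{itemize}

\mypar{Paper outline} The model is in Section~\ref{sec:formulation} and earlier work is in Section~\ref{sec:related}. Section~\ref{sec:method} states the general results, Section~\ref{sec:examples} applies them to specific graphs, and Section~\ref{sec:conclusions} lists open questions. The proofs are in the appendices.

\section{Problem Formulation}
\label{sec:formulation}
Let $G=(\V,\E,A)$ be an undirected graph with $N$ nodes and nonnegative edge weights $A_{uv}$. The \emph{cut cost} of $C\subseteq\V$ is $\cut(C)=\sum_{u\in C,\,v\notin C}A_{uv}$. For $\rho\ge0$ and $k>0$, the candidate sets are
\[
\mathcal C(\rho,k)=\{C\subseteq\V:\ k\le|C|\le N/2,\ \cut(C)\le\rho\}.
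\]

\mypar{Categorical noise model} Each node $v$ carries one label $y_v\in\{1,\dots,K\}$, and the labels are independent. We test
\begin{align*}
H_0&:\ y_v\sim Q\text{ for all }v,\\
H_1(\rho,k,\delta)&:\ y_v\sim P\text{ for }v\in C,\quad y_v\sim Q\text{ for }v\notin C,\quad C\in\mathcal C(\rho,k),\quad \tfrac12\|P-Q\|_1\ge\delta .
\end{align*}
The distributions $P,Q$ and the set $C$ are unknown and otherwise arbitrary. Requiring $|C|\le N/2$ only says which side of the cut is called $C$. For $K=2$ this is the Bernoulli model of~\cite{Chen}, with $\delta$ in the role of the difference of activation probabilities, either sign allowed, and the size of $C$ made explicit. Throughout,
\[
2\le K\le N,\qquad 0<\delta\le 1/2,\qquad D\in\{1,\dots,K\},\qquad \ell=\log N .
\]
The \emph{risk} of a possibly randomized test is its largest type-1 error plus its largest type-2 error. Running times omit a factor polynomial in the bit length of the input. We write $\lesssim$ for an inequality up to a universal constant, and $\lesssim_\eta$ when the constant may depend on a target risk $\eta\in(0,1)$.

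\mypar{Low-degree statistics} A statistic $f$ has \emph{degree at most $D$} if it is a sum of functions that each depend on at most $D$ labels. Equivalently, it is a polynomial of degree at most $D$ in the binary attributes $1\{y_v=a\}$. We say that an alternative is \emph{$\eta$-hidden from degree $D$} if there are a law $\Pp_0$ in $H_0$ and a mixture $\Pp_1$ of laws in the alternative such that
\begin{equation}
\label{eq:hidden}
|\Ep_1f-\Ep_0f|\le\eta\sqrt{\Var_0f}
\end{equation}
for all $f$ of degree at most $D$. Degree $D$ is a standard proxy for running time about $N^{D}$~\cite{Hopkins,Ding}. It is evidence of hardness and not a proof, since the proxy fails for some problems~\cite{Holmgren,Buhai}. None of our theorems assumes that the proxy is valid.

\section{Related Work}
\label{sec:related}
The detection of a hidden set in Gaussian noise is studied for general classes of sets in~\cite{Addario} and for geometric clusters in~\cite{Arias}. For sets of small cut cost on an arbitrary graph, Sharpnack, Krishnamurthy and Singh~\cite{SharpnackW,SharpnackL} give upper bounds in terms of effective resistances and a lower bound in terms of the maximum degree. These nearly match on edge-transitive graphs and on some random geometric graphs. The paper~\cite{Chen} carries wavelet and scan statistics over to Bernoulli noise. All these works have one scalar observation per node.

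Large alphabets are well understood when the groups to be compared are known; see~\cite{Paninski,DK,Gerber} for one or two samples and~\cite{Levi,DK} for collections of samples. Wang, Zou and Yin~\cite{Wang} study change points in multinomial sequences with many categories. We are not aware of earlier matching bounds for a growing alphabet on a general graph.

When the candidate sets are unions of equal, known blocks, our problem resembles sparse principal component analysis, with blocks as coordinates and categories as samples. For that problem, Berthet and Rigollet~\cite{Berthet} proved planted clique hardness, and Ding, Kunisky, Wein and Bandeira~\cite{Ding} found a tradeoff between time and signal strength by scanning small subsets and bounding the low-degree likelihood ratio. This is the closest precedent for the form of~\eqref{eq:informal}, and our rates on tori have the same shape as theirs. Choi, Patil and Rinaldo~\cite{Choi} recently found low-degree gaps for planted edge sets in classes invariant under vertex relabeling. In our setting the graph need not have any symmetry and no blocks are given, so both the least favorable prior and the test have to be constructed from the graph.

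We borrow several tools. The perturbation of the labels in the lower bound is Paninski's~\cite{Paninski}. Weighting categories by held-out counts is the flattening idea of Diakonikolas and Kane~\cite{DK}, and our centering of matrices is that of Sz\'ekely and Rizzo~\cite{Szekely}. Learning a score on half of a sample and evaluating it on the other half follows~\cite{Gerber,Kim}. The structural theorem uses region growing~\cite{Leighton}, with distances measured relative to activation probabilities in the spirit of~\cite{Bansal}. It runs a round-or-cut scheme~\cite{Carr} by online gradient descent~\cite{Zinkevich}. The planted clique reduction combines steps from~\cite{Ma,Brennan}.

\section{Methodology}
\label{sec:method}
We first define the index and state the lower bound. We then describe a preprocessing step on the graph, followed by two statistics that use its output.

\subsection{Mosaics and the Lower Bound}
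\label{sec:mosaics}
A \emph{mosaic} is a partition of $\V$ into blocks $B$, with a probability $p_B\in[0,1]$ for each block. It describes the random set obtained by activating each block independently with its probability. Its \emph{mass} is $m=\sum_Bp_B|B|$, and we put $\bar p=m/N$.

\begin{myDef}
A mosaic is \emph{$(\rho,k)$-admissible} if $\sum_Bp_B\cut(B)\le\rho$, $k\le m\le N/2$, and no block has more than $m$ nodes. It is \emph{$(\lambda,D)$-quiet} if
\begin{align}
\max_B|B|&\le\lambda, \tag{M1}\label{M1}\\
\sum_B|B|\,(p_B-\bar p)^2&\le\lambda, \tag{M2}\label{M2}\\
\sum_Bp_B^2\,|B|(|B|-1)&\le\lambda^2, \tag{M3}\label{M3}\\
\sum_{B:\,|B|>\lambda/\sqrt D}p_B|B|^2&\le\lambda^2. \tag{M4}\label{M4}
\end{align}
The index $\Lambda_D(\rho,k)$ is the least $\lambda$ for which some $(\rho,k)$-admissible mosaic is $(\lambda,D)$-quiet. It is $\infty$ if no mosaic is admissible.
\end{myDef}

Each condition defeats one way of looking for the set. Condition~\eqref{M1} defeats inspecting a single block, and~\eqref{M2} defeats looking where the set tends to be. Condition~\eqref{M3} defeats counting equal labels within blocks, and~\eqref{M4} defeats pooling up to $D$ blocks. The sum in~\eqref{M4} is empty when all blocks have size at most $\lambda/\sqrt D$, so
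\begin{equation}
\label{eq:compare}
\Lambda_1\le\Lambda_D\le\sqrt D\,\Lambda_1 .
\end{equation}

\begin{myThm}
\label{thm:lower}
There is a universal constant $c_1>0$ such that, on every graph, if
\[
\delta^2\,\Lambda_D(\rho/512,\,8k)\le c_1\eta\sqrt K,
\]
then $H_1(\rho,k,\delta)$ is $\eta$-hidden from degree $D$. If $D=K$, then~\eqref{eq:hidden} holds for statistics of every degree, and every test has risk at least $1-\eta$.
\end{myThm}

The proof is in Appendix~\ref{app:lower}. Both assertions come from one bound on the generating function of the overlap between two independent draws from the mosaic.

\subsection{Preprocessing the Graph}
For a set $C$, let $\x_C=\one_C-(|C|/N)\one$ be its centered indicator.

\begin{myThm}
\label{thm:structure}
There are a universal constant $c_0\ge1$ and a deterministic polynomial-time algorithm with the following property. Given $G$ with $N\ge6$ and $\rho,k,\lambda,D$ with $k\ge2\lambda\ge16$, it returns one of two outputs.
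\begin{enumerate}
\item[(a)] A $(c_0\rho\ell,\,k/2)$-admissible mosaic that is $(\lambda,D)$-quiet.
\item[(b)] A symmetric matrix $W$ with zero diagonal and $\|W\|_F\le1$, and at most $5N^{10}$ partitions of $\V$, such that every $C\in\mathcal C(\rho,k)$ satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $\x_C^TW\x_C\ge\lambda/8$;
\item[(ii)] for some $1\le j\le D$, a union $U$ of $j$ blocks from one of the partitions has $|C\cap U|\ge\frac34|U|$ and $|U|\ge\lambda\sqrt{j/(4\ell)}$.
\end{enumerate}
\end{enumerate}
\end{myThm}

The proof is in Appendix~\ref{app:structure}. The algorithm keeps a point of a linear relaxation of $\mathcal C(\rho,k)$ and rounds it to a mosaic. If the mosaic is not quiet, the failed condition gives a linear inequality that the point violates, and the point is moved. Unlike ordinary cutting planes, these inequalities need not hold for the candidate sets. They are chosen so that a candidate set which violates them satisfies (i) or (ii).

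\subsection{Collision Statistic}
The first statistic handles case (i) by counting pairs of nodes with equal labels. Let $\Pi$ be the orthogonal projection, for the Frobenius inner product, onto the symmetric matrices with zero diagonal and zero row sums. Put
\[
M=\Pi W,\qquad \Mt=M+\Pi(M^2).
\]
The projection removes the effect of the unknown $Q$, and the second term makes the mean of the statistic dominate its fluctuations under the alternative.

Let $\#_a(S)$ be the number of nodes in $S$ with label $a$. Draw independent fair bits $\sigma_v$, hold out the set $S=\{v:\sigma_v=0\}$, and define
\begin{equation}
\label{eq:collision}
\omega_a=\Big(\frac1K+\frac{\#_a(S)}N\Big)^{-1},\qquad
\widehat q=\sum_{u,v}\Mt_{uv}\,\sigma_u\sigma_v\,\omega_{y_u}1\{y_u=y_v\}.
\end{equation}

\begin{myLem}
\label{lem:collision}
For every $\eta$ there is an $L$ with the following property. Let $W$ be symmetric with zero diagonal and $\|W\|_F\le 1$, and suppose that $N\ge L$ and $\lambda\delta^2\ge L\ell\sqrt K$. Then the event $\widehat q\ge\lambda\delta^2/128$ has probability at most $\eta/3$ under $H_0$. It has probability at least $1-\eta/3$ under every law in $H_1(\rho,k,\delta)$ with $\x_C^TW\x_C\ge\lambda/8$.
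\end{myLem}

\subsection{Block Scan Statistic}
The second statistic handles case (ii). Let $16\le|U|\le2N/3$ and $n=\lfloor|U|/16\rfloor$. Sample $u_1,\dots,u_{2n}$ from $U$ and $v_1,\dots,v_{2n}$ from $\V\setminus U$, uniformly and without replacement, and let $S$ be the set of all other nodes. The held-out set $S$ gives weights, and the first $n$ pairs give a score for each category:
\begin{equation}
\label{eq:score}
\omega_a=\Big(\frac1K+\frac{\#_a(S)}N+\frac{\#_a(S\cap U)}{|U|}\Big)^{-1},\qquad
g(a)=\omega_a\sum_{i=1}^n\big(1\{y_{u_i}=a\}-1\{y_{v_i}=a\}\big).
\end{equation}
The other $n$ pairs evaluate the score. With $Z_i=g(y_{u_{n+i}})-g(y_{v_{n+i}})$ and $0/0=0$, put
\[
\widehat g_U=\sum_{i=1}^nZ_i\Big/\Big(\sum_{i=1}^nZ_i^2\Big)^{1/2}.
\]

\begin{myLem}
\label{lem:scan}
Under $H_0$, $\Pp(\widehat g_U\ge\tau)\le e^{-\tau^2/2}$ for all $\tau>0$. Moreover, for every $\eta$ there is an $L$ with the following property. If $N\ge L$, $1\le j\le K$ and $|U|\delta^2\ge L\ell^2\sqrt{Kj}$, then $\Pp(\widehat g_U\ge6\sqrt{j\ell})\ge1-\eta/3$ under every law in $H_1(\rho,k,\delta)$ with $|C\cap U|\ge\frac34|U|$.
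\end{myLem}

Our test runs the algorithm of Theorem~\ref{thm:structure} with $\lambda$ of order $\sqrt K\ell^{5/2}/\delta^2$. It rejects $H_0$ if $\widehat q\ge\lambda\delta^2/128$, or if $\widehat g_U\ge6\sqrt{j\ell}$ for some union $U$ of $j\le D$ blocks from one of the partitions, with $16\le|U|\le2N/3$.

\begin{myThm}
\label{thm:upper}
For every $\eta$ there is a constant $c_\eta$ such that, on every graph with $N\ge c_\eta$, if
\[
\delta^2\,\Lambda_D(c_0\rho\ell,\,k/2)\ge c_\eta\sqrt K\,\ell^{5/2},
\]
then the test has risk at most $\eta$ against $H_1(\rho,k,\delta)$. It runs in time $N^{O(D)}$, including preprocessing.
\end{myThm}

Lemmas~\ref{lem:collision} and~\ref{lem:scan} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. When the hypothesis of Theorem~\ref{thm:upper} fails, the hypothesis of Theorem~\ref{thm:lower} holds with shifted parameters. This gives a statement that does not mention the index.

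\begin{myCorollary}
\label{cor:match}
Let $N\ge c_\eta$ and $\delta'=\delta\sqrt{c_1\eta/c_\eta}\,\ell^{-5/4}$. On every graph and for every $D\le K$, either the test above has risk at most $\eta$ against $H_1(\rho,k,\delta)$, or $H_1(512c_0\rho\ell,\,k/16,\,\delta')$ is $\eta$-hidden from degree $D$. In the second case, if $D=K$, every test has risk at least $1-\eta$ against the latter alternative.
\end{myCorollary}

\subsection{Discussion}
\begin{itemize}
\item \emph{The price of the alphabet.} The index $\Lambda_1$ does not depend on $K$, and by~\eqref{eq:compare} it also governs the minimax threshold for binary attributes. In the sense of~\eqref{eq:informal}, the polynomial-time test therefore needs $K^{1/4}$ times the binary value of $\delta$ on every graph. By~\eqref{eq:compare} again, polynomials of polylogarithmic degree gain only polylogarithmic factors over this.
\item \emph{The size of the gap.} Unlimited computation lowers the required $\delta^2$ by the factor $\Lambda_K/\Lambda_1\in[1,\sqrt K]$. The gain arises because all activated blocks share the same $P$, so equal labels in different blocks carry evidence. To use that evidence, the test has to guess which blocks to pool.
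\item \emph{Limitations.} On a general graph, $\Lambda_D$ may change sharply when $\rho$ is multiplied by $\log N$ or $k$ by a constant. The slack in these parameters cannot always be traded for a small factor in $\delta$, although it can on tori. We have not optimized the constants or the exponent in the preprocessing time, and both are large.
\end{itemize}

\section{Results on Specific Graphs}
\label{sec:examples}
\subsection{Tori}
\begin{myThm}
\label{thm:torus}
Let $G$ be the $d$-dimensional torus with equal sides and unit weights. Suppose that $k\le N/2$ and $6d\,k^{1-1/d}\le\rho\le k/2$, and put $b=(k/\rho)^d$. Then, up to factors that depend only on $d$,
\[
\Lambda_D(\rho,k)\asymp k\sqrt{b/N}+\min\big\{\sqrt{kb},\ b\sqrt D\big\}.
\]
\end{myThm}

The proof is in Appendix~\ref{app:torus}. The hardest sets consist of about $j=k/b$ scattered boxes of size about $b$. For fixed $d$, $k\le N/16$ and $k^{1-1/d}\ll\rho\ll k/\log N$, the slack in $\rho$ and $k$ changes the index by a polylogarithmic factor. The threshold for the attribute strength is then
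\[
k\delta^2\approx\sqrt K\,\min\Big\{\sqrt{N/b},\ \sqrt j+\frac j{\sqrt D}\Big\},
\]
up to polylogarithmic factors. If $j\le\sqrt{N/b}$, the polynomial-time test needs strength $j\sqrt K$, while the minimax strength is $\sqrt{jK}+j$.

\subsection{Hardness from Planted Clique}
We use the planted clique conjecture in the following form. For every fixed $0<\epsilon<1/2$, every randomized polynomial-time algorithm that tries to distinguish the random graph $G(K,1/2)$ from the same graph with a random planted clique of size $\lceil K^{1/2-\epsilon}\rceil$ has total error at least $1/3$ for all large $K$.

\begin{myThm}
\label{thm:clique}
Assume the planted clique conjecture and fix $0<\epsilon<1/10$. Suppose that for each even $K$ one can construct, in time $K^{O(1)}$, an integer $j$ with $K^\epsilon\le j\le K^{1/2-\epsilon}/2$ and a graph with $K/2$ disjoint node sets, each of size $b\ge K^{1+\epsilon}$ and cut cost at most $\gamma$. Let $\delta^2=K^{1/2-2\epsilon}/b$. Then every randomized polynomial-time test has risk more than $1/4$ against $H_1(2j\gamma,\,jb/2,\,\delta)$ for all large $K$.
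\end{myThm}

The proof is in Appendix~\ref{app:clique}. As an example, take a cycle with $Kb/2\le N\le K^{O(1)}$, let the sets be arcs, and let $j=\lfloor K^{1/2-\epsilon}/2\rfloor$. Then $\gamma=2$, and Theorem~\ref{thm:torus} gives $\Lambda_1\asymp b$ and $\Lambda_K\asymp b\sqrt j$. Up to logarithmic factors, the test with $D=K$ succeeds at $b\delta^2=K^{1/4+\epsilon/2}$ and the polynomial-time test succeeds at $b\delta^2=K^{1/2}$. Under the conjecture, no polynomial-time test succeeds at $b\delta^2=K^{1/2-2\epsilon}$.

\section{Conclusions}
\label{sec:conclusions}
For alphabets of size $K\le N$, one family of graph indices determines the minimax and low-degree thresholds for detecting a localized categorical attribute, up to logarithmic factors in $\delta$ and $\rho$ and a constant factor in $k$. A test running in time $N^{O(D)}$ attains the degree-$D$ threshold in the same sense. It remains open to treat $K>N$, to derive hardness on every graph from a standard complexity assumption, and to make the preprocessing fast enough for practice.

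\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Let $\lambda=\Lambda_D(\rho/512,8k)$ and take an admissible mosaic that is $(\lambda,D)$-quiet. Call a block \emph{large} if $|B|>\lambda/\sqrt D$, and \emph{small} otherwise. Let $\chi_B\sim\text{Bernoulli}(p_B)$ be independent, and let $C$ be the union of the blocks with $\chi_B=1$. Put
\[
X_B=\chi_B-\bar p\in[-1,1],\qquad h_B=\Ep X_B=p_B-\bar p,
\]
and $X_v=X_B$ for $v\in B$. Since $\Ep X_B^2\le p_B+h_B^2$, conditions \eqref{M1}--\eqref{M4} give
\begin{align}
\sum_{B\text{ large}}|B|^2\,\Ep X_B^2&\le\lambda^2+\lambda\sum_B|B|h_B^2\le2\lambda^2,\label{eq:large}\\
\sum_B|B|(|B|-1)(\Ep X_B^2)^2&\le2\lambda^2+2\Big(\sum_B|B|h_B^2\Big)^2\le4\lambda^2.\label{eq:small}
\end{align}

\mypar{Step 1: a prior on sets} Let $\mathcal G$ be the event that
\[
\min(|C|,N-|C|)\ge k,\qquad \cut(C)\le\rho,\qquad \sum_{B\text{ large}}|B|^2X_B^2\le1024\lambda^2 .
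\]
By Markov's inequality, each of the last two conditions fails with probability at most $1/512$. For the first, let $Z=|C|(N-|C|)/N\le\min(|C|,N-|C|)$. Blocks have at most $m$ nodes, so concavity gives
\[
\Var|C|\le m\sum_B|B|p_B(1-p_B)\le m^2(N-m)/N .
\]
As $m\le N/2$, we get $\Ep Z=(m(N-m)-\Var|C|)/N\ge m/4$ and $\Ep Z^2\le\Ep|C|^2\le2m^2$. The Paley--Zygmund inequality gives $\Pp(Z\ge m/8)\ge1/128$. Since $m\ge8k$, it follows that $\Pp(\mathcal G)\ge1/256$.

\mypar{Step 2: overlaps} Define
\[
\alpha_i=\sum_{S\subseteq\V,\ |S|=i}\Ep\Big[\prod_{v\in S}X_v\,\Big|\,\mathcal G\Big]^2\ge0 .
\]
Let $X'$ be an independent copy of $X$, with corresponding event $\mathcal G'$. For $0<t\le\sqrt D/\lambda$,
\begin{equation}
\label{eq:gen}
\sum_i\alpha_it^i=\Ep\Big[\prod_v(1+tX_vX_v')\,\Big|\,\mathcal G\cap\mathcal G'\Big]
\le2^{16}\,\Ep\Big[1_{\mathcal G}\prod_B|1+tX_BX_B'|^{|B|}\Big].
\end{equation}

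A small block has $t|B|\le1$. For an integer $s\ge1$ and $s|u|\le1$, the binomial expansion gives $0\le(1+u)^s\le1+su+s(s-1)u^2$. Hence, for a small block,
\[
\Ep|1+tX_BX_B'|^{|B|}\le\exp\big(t|B|h_B^2+t^2|B|(|B|-1)(\Ep X_B^2)^2\big).
\]

For a large block put $Y_B=t|B|X_BX_B'$. Since $(1+u)^2\le e^{2u+u^2}$ for all real $u$,
\[
|1+tX_BX_B'|^{|B|}\le e^{Y_B-Y_B^2}\,e^{3Y_B^2/2}.
\]
On $\mathcal G$, the product of the factors $e^{3Y_B^2/2}$ is at most $e^{1536t^2\lambda^2}$. The inequality $e^y\le y+e^{y^2}$ gives $e^{y-y^2}\le1+ye^{-y^2}\le1+y+y^2$, so
\[
\Ep\,e^{Y_B-Y_B^2}\le\exp\big(t|B|h_B^2+t^2|B|^2\,\Ep X_B^2\big).
\]

In~\eqref{eq:gen}, bound the factors $e^{3Y_B^2/2}$ first, then drop $1_{\mathcal G}$ and use independence across blocks. By \eqref{M2}, \eqref{eq:large} and \eqref{eq:small},
\[
\sum_i\alpha_it^i\le2^{16}\exp(t\lambda+1542\,t^2\lambda^2).
\]
Choosing $t=\sqrt{\min(i,D)}/\lambda$ shows that, for a universal constant $c$ and all $i\ge1$,
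\begin{equation}
\label{eq:alpha}
\alpha_i\le\big(c\lambda/\sqrt{\min(i,D)}\big)^i .
\end{equation}

\mypar{Step 3: labels} Let $n=\lfloor K/2\rfloor\ge K/3$, and use $2n$ of the categories, written $(a,\pm)$ with $1\le a\le n$. Under $\Pp_0$ the labels are independent and uniform on these categories. Under $\Pp_1$, draw $X$ conditionally on $\mathcal G$, draw an independent uniform $\xi\in\{\pm1\}^n$, and give node $v$ the label $(a,\pm)$ with probability $(1\pm2\delta X_v\xi_a)/(2n)$. The laws on and off $C$ are at total variation distance exactly $\delta$. Exchanging the two sides when $|C|>N/2$, we see that $\Pp_1$ is a mixture of laws in $H_1(\rho,k,\delta)$.

Let $\psi_\xi(a,\pm)=\pm\xi_a$. The likelihood ratio is $\sum_{S\subseteq\V}F_S$, where
\[
F_S=(2\delta)^{|S|}\,\Ep\Big[\prod_{v\in S}X_v\,\Big|\,\mathcal G\Big]\ \Ep_\xi\prod_{v\in S}\psi_\xi(y_v).
\]
Under $\Pp_0$, the function $F_S$ has mean zero in each label $y_v$ with $v\in S$. So the $F_S$ are orthogonal, and those with $|S|>D$ are orthogonal to all statistics of degree at most $D$. With $\Xi=\langle\xi,\xi'\rangle/n$ for an independent copy $\xi'$,
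\[
\sum_{|S|=i}\Ep_0F_S^2=(4\delta^2)^i\,\alpha_i\,\Ep\,\Xi^i .
\]
The variable $\Xi$ is an average of $n$ independent signs, so
\[
0\le\Ep\,\Xi^i\le\min\{1,(i/n)^{i/2}\}\le\big(3\min(i,K)/K\big)^{i/2}.
\]
If $i\le D$ or $D=K$, then $\min(i,K)=\min(i,D)$, and~\eqref{eq:alpha} gives $\sum_{|S|=i}\Ep_0F_S^2\le(7c\,\delta^2\lambda/\sqrt K)^i$. For $c_1$ small enough, these bounds sum to at most $\eta^2$ over $i\ge2$. The term $i=1$ vanishes because $\Ep\,\Xi=0$.

The Cauchy--Schwarz inequality now gives~\eqref{eq:hidden} for degree at most $D$, and for all degrees if $D=K$. In the latter case, applying~\eqref{eq:hidden} to the rejection probability of a test shows that its risk is at least $1-\eta$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:structure}}
\label{app:structure}
Let $\mathcal P$ be the polytope of vectors $\z=(p,d)$, with a coordinate $p_u\in[0,1]$ for each node and $d_{uv}\in[0,1]$ for each unordered pair of distinct nodes, such that $d$ satisfies the triangle inequality and
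\[
|p_u-p_v|\le d_{uv}\le p_u+p_v,\qquad \sum_{uv\in\E}A_{uv}d_{uv}\le\rho,\qquad k\le\sum_up_u\le N/2 .
\]
We put $d_{uu}=0$. The Euclidean diameter of $\mathcal P$ is at most $N$. Each $C\in\mathcal C(\rho,k)$ gives a point $\z^C\in\mathcal P$ with $p^C=\one_C$ and $d^C_{uv}=|p_u^C-p_v^C|$. If $\mathcal P$ is empty, output (b) holds vacuously, so assume that it is not.

\subsection{Rounding a point to a mosaic}
We use the region growing lemma of Leighton and Rao~\cite{Leighton}. Given nonnegative edge capacities $\gamma_e$, nonnegative edge lengths $l_e$ and $r>0$, it finds in polynomial time a partition with two properties. Any two nodes of a block are joined by a path of length at most $r$, and the edges between blocks have total capacity $O(\log N)\sum_e\gamma_el_e/r$.

\begin{myLem}
\label{lem:round}
From $\z\in\mathcal P$ one can compute a partition such that $d_{uv}\le p_u/19$ whenever $u$ and $v$ lie in the same block, and $\sum_Bp_B\cut(B)\le c_0\rho\ell$, where $p_B$ is the average of $p$ over $B$.
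\end{myLem}
\begin{proof}
Apply region growing with $\gamma_{uv}=A_{uv}(p_u+p_v)$, $l_{uv}=d_{uv}/(p_u+p_v)$ and $r=1/40$, where $0/0=0$. Then $\sum_e\gamma_el_e\le\rho$.

Let $u$ and $v$ be joined by a path of length at most $1/40$, and let $p^*$ be the largest value of $p$ on this path. The values of $d$ along the path sum to at most $p^*/20$. Hence $d_{uv}\le p^*/20$ and $p_u\ge19p^*/20$, which is the first claim. It implies $p_B\le2p_u$ for $u\in B$. So $\sum_Bp_B\cut(B)$ is at most twice the capacity of the edges between blocks.
\end{proof}

\subsection{Either the mosaic is quiet or it gives an inequality}
Fix $\z\in\mathcal P$ and round it. In each of four cases we define an affine function $f$ of $\z'=(p',d')$ with
\begin{equation}
\label{eq:margin}
f(\z)\ge1/(2N^2),\qquad \|\nabla f\|_2\le N^2 .
\end{equation}
The gradient bound is immediate from the formulas. In Cases 1 and 2 we also define a symmetric matrix $W$ with zero diagonal and $\|W\|_F\le1$ such that, for all $C\in\mathcal C(\rho,k)$,
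\begin{equation}
\label{eq:quad}
\x_C^TW\x_C\ge f(\z^C)+\lambda/8 .
\end{equation}
In Cases 3 and 4 we show that $f(\z^C)>0$ implies (ii) for the current partition. Sums over $u,v$ below run over ordered pairs.

\emph{Case 1: $a=\|p-\bar p\one\|_2$ satisfies $a^2>\lambda/2$.} Let $h=(p-\bar p\one)/a$, let $W$ be $hh^T$ with its diagonal removed, and put
\[
f(\z')=2a\,h^Tp'-a^2-\lambda/4 .
\]
Then $f(\z)=a^2-\lambda/4\ge\lambda/4$. Since $h^T\one=0$, we have $f(\z^C)\le(h^T\x_C)^2-\lambda/4$. Also $\x_C^TW\x_C\ge(h^T\x_C)^2-1$. As $\lambda\ge8$, this gives~\eqref{eq:quad}.

\emph{Case 2: $\nu=\big(\sum_Bp_B^2|B|(|B|-1)\big)^{1/2}$ exceeds $\lambda$.} Let $W_{uv}=p_B/\nu$ for distinct $u,v$ in the same block $B$, and $W_{uv}=0$ otherwise. Put
\[
f(\z')=\sum_{u,v}W_{uv}\Big(\frac{p_u'+p_v'}8-\frac{d_{uv}'}2\Big)-\frac\lambda8 .
\]
Lemma~\ref{lem:round} gives $f(\z)\ge(\frac14-\frac1{38})\nu-\frac\lambda8\ge\frac\lambda{16}$. The entries of $\x_C$ satisfy $x_ux_v=(x_u^2+x_v^2-d_{uv}^C)/2$, and $x_u^2\ge p_u^C/4$ because $|C|\le N/2$. This gives~\eqref{eq:quad}.

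For the last two cases, define
\[
\phi_B(\z')=|B|\sum_{u\in B}p_u'-2\sum_{u,v\in B}d_{uv}' .
\]
Lemma~\ref{lem:round} gives $\phi_B(\z)\ge\frac{17}{19}p_B|B|^2$. If $s=|C\cap B|$, then $\phi_B(\z^C)=s(4s-3|B|)\le|B|^2$. This is positive only if $s>\frac34|B|$, in which case we call $B$ \emph{dense}.

\emph{Case 3: some block has $|B|>\lambda$ and $p_B\ge N^{-2}$.} Put $f=\phi_B$, which satisfies~\eqref{eq:margin}. If $f(\z^C)>0$, then (ii) holds with $j=1$ and $U=B$.

\emph{Case 4: condition~\eqref{M4} fails.} Put
\[
f=\sum_{|B|>\lambda/\sqrt D}\phi_B-\lambda^2/2,
\]
so that $f(\z)\ge\lambda^2/4$. Suppose that $f(\z^C)>0$, and let $b_1\ge\dots\ge b_r>\lambda/\sqrt D$ be the sizes of the dense blocks in this sum. Then $\sum_jb_j^2>\lambda^2/2$. If $r\ge D$, the union of $D$ of these blocks has size at least $\lambda\sqrt D$, so (ii) holds. Otherwise, since $\sum_{j\le r}1/j\le2\ell$, some $j\le r$ has $jb_j^2\ge\lambda^2/(4\ell)$. The union of the first $j$ blocks has size at least $jb_j\ge\lambda\sqrt{j/(4\ell)}$, so (ii) holds again.

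\emph{If no case applies}, split every block of size more than $\lambda$ into singletons with probability $0$. This does not increase $\sum_Bp_B\cut(B)$ or the sums in~\eqref{M3} and~\eqref{M4}, and it makes~\eqref{M1} hold. The probability of each node changes by less than $N^{-2}$. So the mass is at most $N/2$ and at least $k-1/N\ge k/2\ge\lambda$. Averaging over blocks does not increase the norm of the centered vector $p-\bar p\one$, so the sum in~\eqref{M2} is at most $(\sqrt{\lambda/2}+N^{-3/2})^2\le\lambda$. We have obtained output (a).

\subsection{The algorithm}
Start from any $\z_1\in\mathcal P$, and put $\theta=N^{-6}/2$. For $t=1,\dots,5N^{10}$, round $\z_t$. If no case applies, stop with output (a). Otherwise choose a case that applies, record the partition, the function $f_t$ and, in Cases 1 and 2, the matrix $W_t$. Let $\z_{t+1}$ be the Euclidean projection of $\z_t-\theta\nabla f_t$ onto $\mathcal P$. If all rounds are completed, return the recorded partitions and the average $W$ of the recorded matrices, with $W=0$ if there are none.

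To verify (b), fix $C\in\mathcal C(\rho,k)$. Projection does not increase the distance to $\z^C$, so by~\eqref{eq:margin},
\[
\|\z_{t+1}-\z^C\|_2^2\le\|\z_t-\z^C\|_2^2-2\theta\big(f_t(\z_t)-f_t(\z^C)\big)+\theta^2N^4 .
\]
Summing over $t$ gives $\sum_t\big(f_t(\z_t)-f_t(\z^C)\big)\le N^8+\frac54N^8$. Since $\sum_tf_t(\z_t)\ge\frac52N^8$, we get
\begin{equation}
\label{eq:regret}
\sum_tf_t(\z^C)\ge N^8/4 .
\end{equation}
If (ii) fails, all terms from Cases 3 and 4 are nonpositive. The terms from Cases 1 and 2 then have a positive sum, and averaging~\eqref{eq:quad} over them gives (i).

Each projection is a convex quadratic program with polynomially many constraints, which can be solved in polynomial time. The slack in~\eqref{eq:regret} allows the steps and matrices to be rounded to $O(\log N)$ bits, so the whole algorithm runs in polynomial time.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:collision} and~\ref{lem:scan} and Theorem~\ref{thm:upper}}
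\label{app:upper}
\subsection{The category weights}
Suppose that a fixed set $S$ contains at least $n_0$ nodes whose labels have law $Q$. With probability at least $1-1/N$,
\begin{equation}
\label{eq:chernoff}
n_0Q_a\le2\,\#_a(S)+16\ell\quad\text{for all }a .
\end{equation}
Indeed, if $n_0Q_a>16\ell$, the Chernoff bound gives failure probability at most $e^{-n_0Q_a/8}\le N^{-2}$, and there are $K\le N$ categories. The same statement holds for $P$.

The weights in~\eqref{eq:collision} and~\eqref{eq:score} satisfy $\omega_a\le K$ and $\sum_a1/\omega_a\le3$. When~\eqref{eq:chernoff} holds with $n_0\ge N/8$, they also satisfy $\omega_aQ_a\lesssim\ell$, again because $K\le N$. Write
\[
\langle f,f'\rangle_\omega=\sum_a\omega_af_af'_a,\quad \Delta=P-Q,\quad s^2=\langle\Delta,\Delta\rangle_\omega,\quad R=P+Q,\quad r^2=\sum_a\omega_a^2R_a^2 .
\]
On the same event, $R\le2Q+|\Delta|$ gives
\begin{equation}
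\label{eq:weights}
\langle Q,Q\rangle_\omega\lesssim\ell,\qquad r^2\lesssim K(\ell^2+s^2).
\end{equation}
Under the alternative, the Cauchy--Schwarz inequality gives $s^2\ge\|\Delta\|_1^2/3\ge\delta^2$.

\subsection{Proof of Lemma~\ref{lem:collision}}
\mypar{The matrix} If $J$ is symmetric and $J\one=0$, then for $u\ne v$,
\[
(\Pi J)_{uv}=J_{uv}+\frac{J_{uu}+J_{vv}}{N-2}-\frac{\tr J}{(N-1)(N-2)} .
\]
Indeed, the matrix so defined, with zero diagonal, has zero row sums, and its difference from $J$ is orthogonal to the range of $\Pi$.

Write $\x=\x_C$. For $J=\x\x^T$ and $N\ge6$, each off-diagonal entry changes by at most $3/N$. Hence $\x^TM\x=\langle W,\Pi J\rangle\ge\x^TW\x-3$. For $J=M^2$, which has nonnegative diagonal and trace at most $1$, the absolute values of the entries of $J-\Pi J$ sum to at most $5$. If $\x^TW\x\ge\lambda/8$ and $\lambda\ge128$, it follows that
\begin{equation}
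\label{eq:zeta}
\zeta:=\x^T\Mt\x\ge\lambda/16+\|M\x\|_2^2,\qquad \|\Mt\x\|_2\le2\|M\x\|_2+5\lesssim\sqrt\zeta .
\end{equation}
We also have $\|\Mt\|_F\le2$, $\Mt\one=0$ and $\Mt\one_C=\Mt\x$.

\mypar{The random split} Let $H_{uv}=\Mt_{uv}\sigma_u\sigma_v$. Write $\sigma_v=(1+\varepsilon_v)/2$ with independent signs $\varepsilon_v$ and expand. For $f,f'\in\{\one,\one_C\}$ this gives
\[
\Ep\,f^THf'=\tfrac14f^T\Mt f',\quad \Var(f^THf')\lesssim\|\Mt f\|_2^2+\|\Mt f'\|_2^2+1,\quad \Ep\|Hf\|_2^2\lesssim\|\Mt f\|_2^2+1 .
\]
Thus, for large $N$, with probability at least $1-\eta/6$, the set $S$ has at least $N/8$ nodes outside $C$, the bounds~\eqref{eq:weights} hold, and
\begin{equation}
\label{eq:split}
|\one^TH\one|+\|H\one\|_2\lesssim_\eta1,\qquad
|\one^TH\one_C|+|\one_C^TH\one_C-\zeta/4|+\|H\one_C\|_2\lesssim_\eta\sqrt\zeta .
\end{equation}
Condition on such an outcome of $\sigma$ and of the labels in $S$. The weights are now fixed, and the other labels are independent with laws $P_v=Q+\one_C(v)\Delta$.

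\mypar{Mean and variance} Let $e_v\in\{0,1\}^K$ be the indicator vector of $y_v$, so that $\widehat q=\sum_{u\ne v}H_{uv}\langle e_u,e_v\rangle_\omega$. Put $\mu=\zeta s^2$. Then
\[
\Ep\,\widehat q=\langle Q,Q\rangle_\omega\one^TH\one+2\langle Q,\Delta\rangle_\omega\one^TH\one_C+s^2\,\one_C^TH\one_C,
\]
and therefore
\begin{equation}
\label{eq:mean}
|\Ep\,\widehat q-\mu/4|\lesssim_\eta\ell+\sqrt{\ell\mu}+\mu/\sqrt\zeta .
\end{equation}
The centered statistic is
\[
2\sum_u\big\langle e_u-P_u,\ (H\one)_uQ+(H\one_C)_u\Delta\big\rangle_\omega
+2\sum_{u<v}H_{uv}\langle e_u-P_u,e_v-P_v\rangle_\omega ,
\]
and all its terms are uncorrelated. For every vector $f$, we have $\Var\langle e_u,f\rangle_\omega\le\sum_aR_a\omega_a^2f_a^2\le r\langle f,f\rangle_\omega$. Also $\Ep\langle e_u-P_u,e_v-P_v\rangle_\omega^2\le\Ep\langle e_u,e_v\rangle_\omega^2\le r^2$. Hence
\begin{equation}
\label{eq:var}
\Var\widehat q\lesssim_\eta r(\ell+\mu)+r^2 .
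\end{equation}

Under $H_0$, the same calculation applies with $\Delta=0$ and $\mu=0$, and uses only the first bound in~\eqref{eq:split}. By Chebyshev's inequality, $|\widehat q|\lesssim_\eta\ell\sqrt K$ with conditional probability at least $1-\eta/6$. This is below the threshold when $L$ is large.

Under the alternative, \eqref{eq:zeta} and the hypothesis $\lambda\delta^2\ge L\ell\sqrt K$ give
\[
16\zeta\ge L,\qquad 16\mu\ge\lambda\delta^2\ge L\ell\sqrt K,\qquad 16\mu\ge\lambda\delta s\ge Ls\sqrt K .
\]
By~\eqref{eq:weights}, $\ell+r\lesssim\mu/L$. So the error in~\eqref{eq:mean} and the standard deviation from~\eqref{eq:var} are both $\lesssim_\eta\mu/\sqrt L$. For large $L$, Chebyshev's inequality gives $\widehat q\ge\mu/8\ge\lambda\delta^2/128$ with conditional probability at least $1-\eta/6$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:scan}}
Under $H_0$, given the sampled nodes and the score $g$, the $Z_i$ are independent and symmetric. Condition also on the values $|Z_i|$. Hoeffding's inequality for the signs gives the first claim.

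Under the alternative, the fraction of nodes that belong to $C$ is at least $3/4$ in $U$, and hence at most $1/2$ in $\V\setminus U$. Let $\beta_1$ be this fraction among $u_1,\dots,u_n$ minus the fraction among $v_1,\dots,v_n$, and define $\beta_2$ in the same way for the other $n$ pairs. By Chebyshev's inequality, $\beta_1,\beta_2\in[1/8,1]$ with probability $1-O(1/n)$, and $n\gtrsim L$.

The set $S$ always contains at least $N/4$ nodes outside $C$, and $S\cap U$ always contains at least $|U|/2$ nodes of $C$. Apply~\eqref{eq:chernoff} to both. With probability at least $1-2/N$, the bounds~\eqref{eq:weights} hold and
\[
\max_a\omega_aR_a\lesssim w:=\ell\,(1+K/n).
\]
For large $L$, all these events hold with probability at least $1-\eta/6$. Condition on such an outcome of the sampled nodes and of the labels in $S$.

We have $\Ep g(a)=n\beta_1\omega_a\Delta_a$ and $\Var g(a)\le2n\omega_a^2R_a$. Put $Z=\sum_iZ_i$ and $V=n^2r^2+n^3ws^2$. Since $\Ep[Z\mid g]=n\beta_2\sum_a\Delta_ag(a)$,
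\[
\Ep Z=\beta_1\beta_2n^2s^2,\qquad \Ep\sum_iZ_i^2\le4n\sum_aR_a\,\Ep g(a)^2\lesssim V .
\]
The law of total variance gives
\[
\Var Z\le\Ep\sum_iZ_i^2+2n^3\sum_aR_a\omega_a^2\Delta_a^2\lesssim V .
\]
Using~\eqref{eq:weights}, $s\ge\delta$, $\delta\le1$ and $j\le K$, we obtain
\[
\frac V{(\Ep Z)^2}\lesssim\frac{K(\ell^2+s^2)}{n^2s^4}+\frac{\ell(1+K/n)}{ns^2}
\lesssim\frac{K\ell^2}{(n\delta^2)^2}+\frac\ell{n\delta^2}\lesssim\frac1{Lj\ell}.
\]
By the inequalities of Chebyshev and Markov, for large $L$ we have $Z\ge\Ep Z/2$ and $\sum_iZ_i^2\lesssim_\eta V$ with conditional probability at least $1-\eta/6$. Then $\widehat g_U\gtrsim_\eta\sqrt{Lj\ell}$, which exceeds $6\sqrt{j\ell}$ for large $L$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $\lambda=c_\eta\sqrt K\ell^{5/2}/(3\delta^2)$, so that $\Lambda_D(c_0\rho\ell,k/2)\ge3\lambda$.

A set $C\in\mathcal C(\rho,k)$ defines a mosaic in which $C$ has probability $1$ and the other nodes are singletons with probability $0$. This mosaic is $(\rho,k)$-admissible and $(|C|,D)$-quiet. Hence every candidate set has at least $3\lambda$ nodes, and $\mathcal C(\rho,k)=\mathcal C(\rho,k')$ for $k'=\max(k,2\lambda)$.

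Run the algorithm of Theorem~\ref{thm:structure} with $k'$ in place of $k$. Output (a) would imply $\Lambda_D(c_0\rho\ell,k/2)\le\lambda$, so the algorithm returns output (b).

There are at most $5N^{10+j}$ unions of $j$ blocks, which gives the running time. For $c_\eta$ large, the two lemmas bound the type-1 error by
\[
\frac\eta3+\sum_{j\ge1}5N^{10+j}e^{-18j\ell}\le\frac\eta3+10N^{-7}\le\frac{2\eta}3 .
\]
Under the alternative, if $C$ satisfies (i), then Lemma~\ref{lem:collision} applies. If $C$ satisfies (ii), then $|U|\le\frac43|C|\le2N/3$ and $|U|\delta^2\ge(c_\eta/6)\,\ell^2\sqrt{Kj}$, so Lemma~\ref{lem:scan} applies. In both cases the type-2 error is at most $\eta/3$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:torus}}
\label{app:torus}
Constants in this proof may depend on $d$.

For the upper bound, let $s=\lceil2dk/\rho\rceil\le3dk/\rho$. The assumption on $\rho$ gives $(2s)^d\le k$. Partition the torus into boxes with all sides between $s$ and $2s$, and give each box probability $k/N$. Each box has size $O(b)$ and at most $k$, and $\cut(B)\le2d|B|/s\le\rho|B|/k$. So the mosaic is admissible.

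The sum in~\eqref{M2} is zero, and the sum in~\eqref{M3} is $O(k^2b/N)$. The sum in~\eqref{M4} is $O(kb)$, and it is empty when $\lambda$ is a large multiple of $b\sqrt D$. Since $b\le\min\{\sqrt{kb},b\sqrt D\}$, condition~\eqref{M1} adds nothing, and the upper bound follows.

For the lower bound, take any admissible $(\lambda,D)$-quiet mosaic. Call a block \emph{cheap} if $\cut(B)\le2\rho|B|/k$. The other blocks have total mass at most $k/2$, so the cheap blocks have mass at least $k/2$. No singleton is cheap, because $2\rho/k\le1$. Sets of at most $N/2$ nodes satisfy $\cut(B)\gtrsim|B|^{1-1/d}$~\cite{Bollobas}. Hence cheap blocks have size $\gtrsim b$, and there are $O(N/b)$ of them. By the Cauchy--Schwarz inequality and~\eqref{M3},
\[
\frac{k^2}4\le\Big(\sum_{B\text{ cheap}}p_B|B|\Big)^2\lesssim\frac Nb\,\lambda^2 .
\]
Finally, if some cheap block has size at most $\lambda/\sqrt D$, then $\lambda\gtrsim b\sqrt D$. Otherwise all cheap blocks appear in~\eqref{M4}, and $\lambda^2\gtrsim kb$.\hfill$\square$

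\section{Proof of Theorem~\ref{thm:clique}}
\label{app:clique}
Put $n=K/2$, $\kappa=\lceil K^{1/2-\epsilon}\rceil$ and $m=\lfloor jK/\kappa\rfloor\le n$, and let $B_1,\dots,B_n$ be the given node sets. From a planted clique instance on $K$ vertices, take the $m\times n$ adjacency matrix between the first $m$ and the last $n$ vertices. Without a clique, its entries are independent fair bits. With a clique, the entries in a submatrix $I\times J$ are set to $1$, where $j/2\le|I|\le2j$ and $\kappa/4\le|J|\le\kappa$ with probability $1-o(1)$.

We turn this matrix into labels in four steps. As usual, real numbers are handled to polynomial precision, at a cost of $o(1)$ in total variation.

\emph{1) Pass to Gaussian entries.} Let $\mu=1/\log K$ and let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $1/(2\mu)$. For large $K$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Replace each bit $i\in\{0,1\}$ by an independent draw from $f_i$. A fair bit becomes exactly $\mathcal N(0,1)$, and a planted bit becomes $\mathcal N(\mu,1)$ up to total variation $o(K^{-2})$.

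\emph{2) Spread the signal over the columns.} Multiply on the right by a uniformly random orthogonal matrix. The noise remains standard Gaussian and independent of the rotation. With a clique, the mean becomes $\mu\one_Iw^T$, where $w$ is uniform on the sphere of radius $\sqrt{|J|}$ in $\mathbb R^n$. With probability $1-o(1)$, we have $\|w\|_1\ge\frac12\sqrt{n|J|}$ and $\|w\|_\infty\le1$.

\emph{3) Make copies.} Let $h=\lceil2b/n\rceil$. Replace each entry $X\sim\mathcal N(\theta,1)$ by the $h$ numbers $X/\sqrt h+Z_l-\bar Z$, where $Z_1,\dots,Z_h$ are fresh standard normals with average $\bar Z$. These numbers are independent with law $\mathcal N(\theta/\sqrt h,1)$.

\emph{4) Assign labels.} Every node picks an independent uniform column $a$. A node of $B_i$ with $i\le m$ takes an unused copy of entry $(i,a)$ and receives the label $(a,\pm)$ according to the sign of that copy. Every other node, and any node that finds no unused copy, uses a fair sign. By the Chernoff bound, some entry runs out of copies with probability at most $mn\,e^{-b/(3n)}=o(1)$.

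Up to $o(1)$ in total variation, the result is as follows. Without a clique, the labels are independent with the uniform law $Q$ on $K$ categories. With a clique, given $I$ and $w$, they are independent with law $Q$ outside $C=\bigcup_{i\in I}B_i$, and with law
\[
P(a,\pm)=\Phi\big(\pm\mu w_a/\sqrt h\big)/n
\]
inside $C$, where $\Phi$ is the normal distribution function. With probability $1-o(1)$, we have $\cut(C)\le2j\gamma$, $jb/2\le|C|\le2jb\le N/2$, and
\[
\|P-Q\|_1\gtrsim\frac{\mu\|w\|_1}{n\sqrt h}\gtrsim\mu\sqrt{\kappa/b}\ \ge\ \frac{K^{\epsilon/2}}{\log K}\,\delta .
\]
For large $K$, this law lies in $H_1(2j\gamma,jb/2,\delta)$. A polynomial-time test with risk at most $1/4$ for infinitely many $K$ would therefore solve planted clique with total error at most $1/4+o(1)$ for those $K$, contrary to the conjecture.\hfill$\square$

\end{document}
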